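# Individualized Regression under Arbitrary Row Dependence: Exact Limits of Latent-Row Localization and Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In individualized regression, the response depends on $s$ latent rows of a matrix with $p$ rows. Peng, Lin, Wang and Feng (2026) give sufficient conditions for diagonalized attention to find these rows, allowing arbitrary dependence between rows. We determine what any method can achieve when the law of each row is fixed and the dependence is unrestricted. For one active row, we find the minimax localization error in closed form, for every $p$ and all row laws. It is attained by a diagonal head with sparsemax in place of softmax. For general $s$, we find the exact minimax error for the active set and the exact minimax prediction risk under absolute loss with any tolerance. Interactions between rows improve neither. For symmetric row laws, we also determine the minimax excess squared risk up to a universal constant. In a Gaussian family, these results show that the dimension requirement of Peng et al. is necessary, give its sharp constant, and show that dependence can double it.

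## 1 Introduction

The tokens of a sentence and the patches of an image are strongly dependent, and their joint law is rarely known. A guarantee for locating informative rows should therefore hold for every dependence structure. Peng et al. (2026) obtain such guarantees for diagonalized attention, which scores each row by a quadratic form and applies a softmax. They control the scores by a union bound and derive an excess risk bound from the resulting localization. Their conditions are only sufficient. It is not clear whether the union bound is wasteful, or whether a method that compares rows could do much better.

For independent observations, the corresponding selection problem is well understood. Butucea et al. (2018) compare the minimax Hamming risk with that of the best separable selector. In the closest work to ours, Butucea et al. (2023) find the exact minimax selector, which is not separable. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) bound the advantage of nonseparable rules in compound decision problems, again under independence. Under dependence, Lai and Robbins (1976) construct couplings that make the union bound exact for a maximum, and Gao and Stoev (2020) give asymptotic recovery boundaries for thresholding. A coupling that defeats one statistic may, however, reveal the active row to another.

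In attention theory, Marion et al. (2025), Barnfield et al. (2025) and Duranthon et al. (2025) study localization under specified Gaussian-based joint laws. The last of these shows that softmax attains the Bayes risk there. Park (2026) derives retrieval thresholds for attention with correlated distractors. To our knowledge, the minimax problem over all couplings and all rules has not been solved.

We solve it exactly for single-head localization, for recovery of the active set, and for prediction under absolute loss with any tolerance. We solve it up to universal constants for recovery of the whole selection matrix and, with symmetric row laws, for squared loss. The lower bounds hold even for rules that know the joint law, so they apply at every training sample size. The upper bounds use the row laws, as do the existence theorems of Peng et al. We do not study the cost of estimating those laws.

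The main construction uses Birkhoff's theorem to produce matrices with two equally likely labelings. Convex duality then turns the best such construction into an optimal predictor. The idea of dualizing a two-point bound comes from Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Squared loss requires a further multiscale argument, in the spirit of $K$-divisibility (Brudnyi and Krugljak, 1991).

Section 2 sets up the problem, Section 3 states the general results, and Section 4 treats Gaussian rows. All proofs follow in the supplementary material.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $u_+=\max(u,0)$. The norm $\|\cdot\|_\infty$ is the largest absolute entry. Densities and unmarked integrals refer to a common dominating measure $\mu$ on $\mathbb R^d$.

## 2 Individualized regression with given row laws

Let $1\le s<p$. Signal class $k\in[s]$ has density $f_k$ and inactive rows have density $f_0$, all with finite second moments. Give the inactive rows the labels $s+1,\dots,p$, and put $f_\ell=f_0$ for $\ell>s$.

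The matrix $X$ has rows $x_1,\dots,x_p$, and a latent permutation $z$ of $[p]$ assigns label $z(j)$ to row $j$. The selection matrix and the active set are
$$A_{jk}=\mathbf 1\{z(j)=k\}\quad(k\in[s]),\qquad S=\{j:z(j)\le s\}.$$
Let $\mathcal P$ be the set of all laws of $(X,z)$ under which, given $z$, each $x_j$ has density $f_{z(j)}$. For nonnegative functions $\phi_\ell$, every $P\in\mathcal P$ satisfies
$$\mathbb E\sum_{j=1}^p\phi_{z(j)}(x_j)=\sum_{\ell=1}^p\int\phi_\ell f_\ell. \tag{1}$$

Put $g_k(x)=\beta_k^\top x$ for $k\le s$ and $g_\ell=0$ for $\ell>s$. The response is
$$y=T+\xi,\qquad T=T_z(X)=\sum_{j=1}^p g_{z(j)}(x_j),$$
with independent centered noise $\xi$ of finite variance. The excess squared risk of a predictor $\hat T(X)$ over the oracle that knows $A$ is $\mathbb E(\hat T-T)^2$.

Define the class intensities $\lambda_0=(p-s)f_0$ and $\lambda_k=f_k$ for $k\in[s]$. Let $\lambda_+=\sum_{k=1}^s\lambda_k$ and $\Lambda=\lambda_0+\lambda_+$. We use two overlaps:
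$$\Omega=\int\min(\lambda_0,\lambda_+),\qquad \Omega_{\rm cl}=\int\Big(\Lambda-\max_{0\le k\le s}\lambda_k\Big)\ge\Omega .$$
Unless stated otherwise, infima are over all measurable rules and suprema are over $P\in\mathcal P$.

## 3 Limits of latent-row localization and prediction

### 3.1 Single-head localization

Let $s=1$, and let $\alpha$ be the indicator vector of the active row $J$. For a probability vector $\kappa$, the loss $\|\kappa-\alpha\|_\infty$ equals $1-\kappa_J$. This is also the error probability of a row sampled from $\kappa$.

Let $\rho$ be the piecewise linear function with $\rho(n)=n/(n+1)$ at the integers $n\ge0$. Define
$$\nu(x)=(p-1)\min\{1,f_0(x)/f_1(x)\},\qquad L(x)=1+\lfloor\nu(x)\rfloor,$$
with $\nu=p-1$ where $f_1=0$. Our row score is
$$\psi^*(x)=\begin{cases}\dfrac1{L(x)}+\dfrac1{L(x)+1},&L(x)<p,\\[2mm] 1/p,&L(x)=p.\end{cases}$$
The sparsemax of a vector $\psi$ has entries $(\psi_j-\theta)_+$, with $\theta$ chosen so that they sum to one (Martins and Astudillo, 2016).

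**Theorem 3.1 (Exact localization limit, $s=1$).**

(a) Over rules $\kappa(X)$ with values in the probability simplex,
$$\inf_\kappa\sup_P\mathbb E\|\kappa-\alpha\|_\infty=\int f_1\,\rho(\nu).$$
The infimum is attained by $\kappa=\operatorname{sparsemax}(\psi^*(x_1),\dots,\psi^*(x_p))$.

(b) Let $0<\varepsilon<1/2$. Over those rules that give equal weights to equal rows,
$$\inf_\kappa\sup_P\mathbb P(\|\kappa-\alpha\|_\infty>\varepsilon)=\Omega .$$

Part (a) shows that discarding off-diagonal scores costs nothing in the minimax sense. Part (b) gives the smallest possible failure probability in a guarantee of the form of Theorem 4.4 of Peng et al. It covers every deterministic permutation-equivariant network, of any depth.

**Remark 3.1 (Gaussian rows).** For centered Gaussian rows with nonsingular covariances $\Sigma_0,\Sigma_1$, the score $\psi^*$ is a monotone step function of $x^\top(\Sigma_0^{-1}-\Sigma_1^{-1})x$. By (S1) below, a softmax head with matrix $(\Sigma_0^{-1}-\Sigma_1^{-1})/\tau$ approaches the limit in (b) as $\tau\downarrow0$.

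The matrix $(\Sigma_1-\Sigma_0)^{-1}/\tau$ of Peng et al. can be far from this limit. Take $\Sigma_0=I$ and $\Sigma_1=\operatorname{diag}(2,\dots,2,1+\delta)$. As $\delta\downarrow0$, their head ranks rows by the square of the last coordinate, and with independent rows it selects the active one with probability tending to $1/p$. In contrast,
$$\Omega\le\int\sqrt{\lambda_0\lambda_1}\le\sqrt p\,(8/9)^{(d-1)/4}.$$

### 3.2 Multi-head localization

Fix $0<\varepsilon<1/2$. Let
$$\eta^*=\inf_K\sup_P\mathbb P(\|K-A\|_\infty>\varepsilon),$$
where $K(X)$ is any $p\times s$ matrix. This is the criterion of Theorem 4.7 of Peng et al.

**Theorem 3.2 (Localization limits, general $s$).**

(a) $\displaystyle\inf_{\hat S}\sup_P\mathbb E|\hat S\triangle S|=\Omega$, attained by $\hat S=\{j:\lambda_+(x_j)>\lambda_0(x_j)\}$.

(b) $\min\{1/2,\ \Omega_{\rm cl}/4\}\le\eta^*\le\Omega_{\rm cl}$.

Thus $\Omega_{\rm cl}\to0$ is necessary and sufficient for uniformly consistent localization. No score-gap, concentration or spectral-overlap condition is involved. When $f_1=\dots=f_s$, the quantity $\Omega$ is the separable risk of Butucea et al. (2018, 2023). Under independence it is an upper bound on the minimax risk, and over all couplings it is the exact value.

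### 3.3 Prediction risk

For $b\in\mathbb R^p$, $r\in[0,\infty)^p$ and $t\ge0$, define
$$H(b,r)=\int\min_{h\in\mathbb R}\sum_{\ell=1}^p f_\ell(x)\big(|g_\ell(x)-b_\ell-h|-r_\ell\big)_+\,\mu(dx),$$
$$\mathcal H(t)=\inf\Big\{H(b,r):\ \sum_\ell r_\ell\le t\Big\}.$$
The function $H$ is convex, being an integral of partial minima of jointly convex functions. So $\mathcal H(t)$ is the value of a convex program in $2p$ scalars, whose objective is an integral over a single row. It is nonincreasing in $t$.

**Theorem 3.3 (Exact prediction limit).** For all row laws, all coefficients and all $t\ge0$,
$$\inf_{\hat T}\sup_P\mathbb E(|\hat T-T|-t)_+=\sup_P\inf_{\hat T}\mathbb E(|\hat T-T|-t)_+=\mathcal H(t).$$
The first infimum may be restricted to additive predictors $\hat T=b_0+\sum_jh(x_j)$.

The same function governs the minimax excess squared risk
$$\mathcal R=\inf_{\hat T}\sup_P\mathbb E(\hat T-T)^2 .$$

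**Theorem 3.4 (Excess squared risk).** Suppose that each row law is invariant under $x\mapsto-x$. Then, for all $s,p,d$ and all coefficients,
$$\frac1{132}\int_0^\infty\mathcal H(t)\,dt\ \le\ \sup_P\inf_{\hat T}\mathbb E(\hat T-T)^2\ \le\ \mathcal R\ \le\ 4\int_0^\infty\mathcal H(t)\,dt .$$

**Remark 3.2 (Scope).** The symmetry assumption covers centered Gaussian classes with arbitrary covariances. Without it, the upper bound still holds, and Theorem 3.3 gives $\mathcal R\ge4\sup_t t\mathcal H(t)$, because $u^2\ge4t(|u|-t)_+$. The proofs of Theorems 3.3 and 3.4 never use $f_{s+1}=\dots=f_p$, so both also cover heterogeneous inactive rows.

## 4 Gaussian classes with orthogonal informative subspaces

Let $d=sq+1$ and $p\ge2s$. Let $\Pi_1,\dots,\Pi_s$ project onto disjoint blocks of $q$ coordinates, leaving out the last coordinate. For $a>0$, take centered Gaussian rows with
$$\Sigma_0=I,\qquad\Sigma_k=I+a\Pi_k,\qquad\beta_k=\sqrt d\,e_d .$$
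These covariances are the family in Section S4.1 of Peng et al. with the ridge term set to zero. Their Section S2.3 gives the heads $W_k=\Pi_k/(a\tau)$. For $a\le1$, their sufficient condition for failure probability $\eta$ is $a^2q\gtrsim\log(sp/\eta)$. Put
$$\omega=\min_\theta\Big[\mathbb P\{(1+a)\chi_q^2\le\theta\}+(p-s)\,\mathbb P\{\chi_q^2>\theta\}\Big].$$

**Theorem 4.1 (Sharp Gaussian limits).**

(a) In this family,
$$\min\Big\{\frac12,\frac{s\omega}8\Big\}\le\eta^*\le2s\omega,\qquad \frac{s^2d\,\omega}{528}\le\mathcal R\le2s^2d\,\omega .$$
The heads $W_k$ achieve the bound $2s\omega$ in the limit $\tau\downarrow0$.

(b) Suppose that $\eta\to0$ and $\log(sp/\eta)=o(q)$, and that for a fixed $c>0$,
$$a\sqrt q=2c\Big(\sqrt{\log(s/\eta)}+\sqrt{\log(sp/\eta)}\Big).$$
If $c>1$, these heads, with $\tau$ small enough, fail with probability $o(\eta)$ uniformly over $\mathcal P$. If $c<1$, then $\eta^*/\eta\to\infty$.

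**Remark 4.1 (The cost of dependence).** With independent rows, Chernoff's bound on each pairwise comparison shows that the same heads have limiting failure probability at most
$$sp\Big\{\frac{4(1+a)}{(2+a)^2}\Big\}^{q/2}=sp\,e^{-(1+o(1))a^2q/8}\qquad(a\to0).$$
Suppose that $\log(sp)=o(\log(1/\eta))$. Then $a^2q=(8+o(1))\log(1/\eta)$ suffices under independence. Under arbitrary dependence, every method needs $(16-o(1))\log(1/\eta)$. Our unfavorable laws have Gaussian rows but need not be jointly Gaussian.

**Remark 4.2 (The risk bound).** Theorem 4.8 of Peng et al. charges $s^2d\,\eta\{d+\log(p/\eta)\}$ for localization failures of probability $\eta$. When $s\omega\le1$, part (a) shows that $\mathcal R$ is of order $sd\,\eta^*$. In this family, the charge at $\eta=\eta^*$ can therefore be reduced by a factor of order $s\{d+\log(p/\eta^*)\}$, and no predictor can reduce it further.

---

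# Supplementary material

Section S1 treats one head. Section S2 constructs matrices with two labelings and treats several heads. Section S3 proves the prediction theorems, and Section S4 contains the Gaussian calculations.

All lower bounds use the following reduction. Suppose that a pair $(X,z)$ is such that, for each $\ell$, the row labeled $\ell$ has density $f_\ell$. Shuffle the positions by an independent uniform permutation. The new labeling is independent of the original pair, so the new law belongs to $\mathcal P$. It therefore suffices to check the marginal law of each label. Revealing side information, such as the shuffle, can only lower the optimal risk.

## S1 Proofs for single-head localization

### S1.1 A deterministic sparsemax bound

**Lemma S1.1.** Let $u_j\in\mathbb R$ and $c_j\ge0$ satisfy $u_j+(n-1)c_j\ge1-1/n$ for all $j,n\in[p]$. Put $\psi_j=1-u_j+c_j$ and $\kappa=\operatorname{sparsemax}(\psi)$. Then, for every $J\in[p]$,
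$$1-\kappa_J\le u_J+\sum_{j\ne J}c_j .$$

*Proof.* Let $U$ be the support of $\kappa$ and let $n=|U|$. The hypothesis gives $\psi_j\le1/n+nc_j$. The sparsemax threshold therefore satisfies
$$\theta=\frac1n\Big(\sum_{j\in U}\psi_j-1\Big)\le\sum_{j\in U}c_j\le\sum_{j=1}^pc_j .$$
Now use $\kappa_J\ge\psi_J-\theta$. ∎

We also need the softmax argument of Peng et al. Fix a score $\psi$, a threshold $\theta$ and a label $k$. Let $\kappa^\tau$ be the softmax of the scores $\psi(x_j)/\tau$. If the row labeled $k$ scores above $\theta+\tau\log(p/\varepsilon)$ and all others score at most $\theta$, its weight is at least $1-\varepsilon$. By (1),
$$\limsup_{\tau\downarrow0}\ \sup_P\mathbb P(\|\kappa^\tau-A_{\cdot k}\|_\infty>\varepsilon)\le\int_{\psi\le\theta}f_k+\sum_{\ell\in[p]\setminus\{k\}}\int_{\psi>\theta}f_\ell. \tag{S1}$$

### S1.2 The single-head theorem

*Proof of Theorem 3.1.* For the upper bound in (a), define
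$$(u,c)=\Big(\frac{L-1}{L+1},\frac1{L(L+1)}\Big)\ \text{ where }L<p,\qquad (u,c)=\Big(\frac{p-1}p,0\Big)\ \text{ where }L=p .$$
Then $\psi^*=1-u+c$. The function $\rho$ is concave and increasing. The line $v\mapsto u+cv$ lies above it on $[0,p-1]$ and touches it at $\nu$. Hence Lemma S1.1 applies, and $uf_1+(p-1)cf_0=f_1\rho(\nu)$. Taking expectations with (1) gives the upper bound.

For the lower bound, draw the active row $x$ from $f_1$. Draw an integer $N\in\{\lfloor\nu(x)\rfloor,\lceil\nu(x)\rceil\}$ with conditional mean $\nu(x)$. Give copies of $x$ to $N$ uniformly chosen inactive labels. Each inactive label receives a copy with subdensity
$$f_1\nu/(p-1)=\min(f_0,f_1).$$
Draw the remaining rows independently from the normalized density $(f_0-f_1)_+$. Every label then has the required marginal.

After shuffling, reveal the positions of the active row and its copies as an unordered set. Given this set and $X$, the active position is uniform on the set. Every rule thus has risk at least
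$$\mathbb E\frac N{N+1}=\int f_1\rho(\nu).$$

For (b), a rule that weights equal rows equally has $\kappa_J\le1/2$ whenever $N\ge1$. This event has probability $\int f_1\min(1,\nu)=\Omega$. Conversely, the right side of (S1) equals $\Omega$ whenever $\{\psi>\theta\}=\{f_1>(p-1)f_0\}$. ∎

**Remark S1.1.** Part (a) does not depend on exact duplicates. Partition $\mathbb R^d$ according to the value of $\nu_\delta=\delta\lfloor\nu/\delta\rfloor$, and use $\nu_\delta$ in place of $\nu$. Replace the copies by independent draws from $f_1$ conditioned on the cell of $x$. Each inactive label uses the subdensity $f_1\nu_\delta/(p-1)\le f_0$, and the remainder is filled in as before. The matrix now has a joint density with respect to $\mu^{\otimes p}$, and the lower bound drops by at most $\delta/2$.

## S2 Proofs for multi-head localization

### S2.1 Matrices with two labelings

An *array* $m$ is a collection of nonnegative integrable functions $m_{k\ell}$, indexed by distinct $k,\ell\in[p]$. It is *balanced* if $\sum_\ell\int m_{k\ell}=\sum_\ell\int m_{\ell k}$ for every $k$. A family of arrays $m^1,\dots,m^N$ is *feasible* if
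$$\sum_{i=1}^N\sum_{\ell\ne k}(m^i_{k\ell}+m^i_{\ell k})\le f_k\qquad\text{for all }k\in[p].$$
For an array in such a family, define
$$w(m)=\max_k\sum_{\ell\ne k}\int(m_{k\ell}+m_{\ell k})\le1,\qquad G(m)=\sum_{k\ne\ell}\int m_{k\ell}(g_k-g_\ell).$$

**Lemma S2.1.** Let $m^1,\dots,m^N$ be a feasible family of balanced arrays with $\sum_iw(m^i)\le1$. There are a random index $I\in\{0,\dots,N\}$, a random permutation $\sigma$ and a random matrix $X$ with the following properties.

1. For $i\ge1$ and $k\ne\ell$, we have $\mathbb P(I=i)=w(m^i)$ and
$$\mathbb P(I=i,\ \sigma(k)=\ell,\ x_k\in dx)=2m^i_{k\ell}(x)\,\mu(dx).$$
2. If an independent fair coin sets $z=\mathrm{id}$ or $z=\sigma$, the row labeled $k$ has density $f_k$.

*Proof.* Draw $I$ with the stated probabilities, and put $\sigma=\mathrm{id}$ if $I=0$. If $I=i\ge1$, consider the matrix with off-diagonal entries $2\int m^i_{k\ell}/w(m^i)$. By balance, its $k$th row and column have the same off-diagonal sum, which is at most one. We can thus fill in the diagonal to make it doubly stochastic. By Birkhoff's theorem, it is the mean of a random permutation matrix. Let $\sigma$ be that permutation.

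Given $I=i$ and $\sigma$, draw the rows independently. If $\sigma(k)=\ell\ne k$, draw $x_k$ with density proportional to $m^i_{k\ell}$. If $\sigma(k)=k$, use the density proportional to
$$f_k^\circ=f_k-\sum_{i,\ell}(m^i_{k\ell}+m^i_{\ell k}).$$
Property 1 is immediate. Balance gives $\int f_k^\circ=\mathbb P(\sigma(k)=k)$. The row labeled $k$ therefore has density $f_k^\circ+2\sum_{i,\ell}m^i_{k\ell}$ under the labeling $\mathrm{id}$, and density $f_k^\circ+2\sum_{i,\ell}m^i_{\ell k}$ under the labeling $\sigma$. Their average is $f_k$. ∎

The coin is independent of $(I,\sigma,X)$. By the triangle inequality, every predictor satisfies
$$\mathbb E\big[|\hat T-T|\,\mathbf 1\{I=i\}\big]\ge\tfrac12\,\mathbb E\big[(T_{\rm id}-T_\sigma)\mathbf 1\{I=i\}\big]=G(m^i). \tag{S2}$$

### S2.2 The multi-head theorem

*Proof of Theorem 3.2.* We use the convention $0/0=0$.

(a) By (1), the stated selector has risk $\Omega$ under every $P$. For the lower bound, use the single array
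$$m_{k\ell}=m_{\ell k}=\frac{\min(\lambda_0,\lambda_+)}{2\lambda_0\lambda_+}\,f_kf_\ell\qquad(k\le s<\ell),$$
with all other entries zero. It is balanced and feasible. Let $S_{\rm id}$ and $S_\sigma$ be the active sets of the two labelings in Lemma S2.1. Then
$$\mathbb E|\hat S\triangle S|\ge\tfrac12\mathbb E|S_{\rm id}\triangle S_\sigma|=\sum_{k\ne\ell}\int m_{k\ell}=\Omega .$$

(b) Assign each row to a class of largest intensity, and let $K$ be the resulting indicator matrix. By (1), the expected number of misclassified rows is $\Omega_{\rm cl}$. This proves the upper bound.

For the lower bound, put
$$M=\sum_{0\le k<\ell\le s}\int\frac{\lambda_k\lambda_\ell}{\Lambda}=\frac12\int\Big(\Lambda-\frac{\sum_{k=0}^s\lambda_k^2}{\Lambda}\Big)\ge\frac{\Omega_{\rm cl}}2 .$$
We may assume $M>0$. For each pair of labels $k<\ell$ with $k\le s$, take one array whose only nonzero entries are
$$m_{k\ell}=m_{\ell k}=\min(1,1/M)\,\frac{f_kf_\ell}{2\Lambda}.$$
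These arrays are balanced, they form a feasible family, and their values of $w$ sum to $\min(1,M)$.

On $\{I\ne0\}$, the permutation $\sigma$ transposes two labels of different classes. The two selection matrices are then at distance one, so $K$ is within $\varepsilon$ of at most one of them. The failure probability is at least $\frac12\min(1,M)$. ∎

## S3 Proofs of the prediction theorems

### S3.1 A duality formula

Fix weights $v_i>0$ and tolerances $t_i\ge0$ for $i\in[N]$. Let $b=(b^i)$ and $r=(r^i)$ range over all $b^i\in\mathbb R^p$ and $r^i\in[0,\infty)^p$ with $\sum_\ell r^i_\ell\le t_i$. Define
$$D(b,r)=\int\min_c\sum_\ell f_\ell(x)c_\ell\ \mu(dx),$$
where the minimum is over $c\in[0,\infty)^p$ satisfying, for all $i,k,\ell$,
$$\big|(g_k(x)-b^i_k)-(g_\ell(x)-b^i_\ell)\big|\le r^i_k+r^i_\ell+\frac{c_k+c_\ell}{v_i}. \tag{S3}$$

**Lemma S3.1.** With the supremum taken over feasible families of balanced arrays,
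$$\sup\sum_iv_i\{G(m^i)-t_iw(m^i)\}=\inf_{b,r}D(b,r).$$
If all row laws are symmetric, then $D(0,r)\le D(b,r)$.

*Proof.* For a feasible family, balanced or not, put
$$\Phi(m;b,r)=\sum_iv_i\sum_{k\ne\ell}\int m^i_{k\ell}\big\{(g_k-b^i_k)-(g_\ell-b^i_\ell)-r^i_k-r^i_\ell\big\}.$$
Its infimum over $(b,r)$ is $-\infty$ if some array is unbalanced. Otherwise it is $\sum_iv_i\{G(m^i)-t_iw(m^i)\}$.

Identify a family with the functions $m^i_{k\ell}/\Lambda\in L^2(\Lambda\mu)$. The feasible families form a bounded, closed, convex set, which is weakly compact. The function $\Phi$ is affine and continuous in $(b,r)$. It is linear and weakly continuous in $m$, since each $g_k$ belongs to $L^2(\Lambda\mu)$. Sion's (1958) minimax theorem permits exchanging the supremum and infimum of a separately continuous concave–convex function on two convex sets, one of which is compact. So the left side of the lemma equals $\inf_{b,r}\sup_m\Phi$.

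For fixed $(b,r)$, the maximization over $m$ is a separate bounded, feasible, finite linear program at each $x$. Taking the first optimal basis in a fixed order gives a measurable solution. The dual program has a variable $c_k\ge0$ for each feasibility constraint, and its constraints are exactly (S3). Hence $\sup_m\Phi=D(b,r)$.

For the last claim, note that $D$ does not depend on the choice of $\mu$. We may therefore take $\mu$ symmetric and each $f_\ell$ even. Since each $g_\ell$ is odd, the substitution $x\mapsto-x$ gives $D(-b,r)=D(b,r)$. The constraints (S3) are jointly convex in $(b,c)$, so $D(\cdot,r)$ is convex. It is thus minimized at zero. ∎

### S3.2 Absolute loss with a tolerance

*Proof of Theorem 3.3.* Fix $(b,r)$ with $\sum_\ell r_\ell\le t$. Let $h(x)$ attain the minimum in $H(b,r)$. It can be chosen measurably among the points $g_\ell(x)-b_\ell\pm r_\ell$. For $\hat T=\sum_\ell b_\ell+\sum_jh(x_j)$,
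$$(|\hat T-T|-t)_+\le\sum_j\big(|g_{z(j)}(x_j)-b_{z(j)}-h(x_j)|-r_{z(j)}\big)_+ .$$
By (1), the risk is at most $H(b,r)$ under every $P$.

For the lower bound, apply Lemma S3.1 with $N=1$, $v_1=1$ and $t_1=t$. Condition (S3) says that the intervals with centers $g_\ell(x)-b_\ell$ and radii $r_\ell+c_\ell$ meet pairwise. This holds exactly when they have a common point $h$. Minimizing over $c$ and $h$ gives $D(b,r)=H(b,r)$. Thus
$$\mathcal H(t)=\sup_m\{G(m)-tw(m)\}, \tag{S4}$$
where $m$ ranges over single feasible balanced arrays. For each such $m$, Lemma S2.1 and (S2) give a law under which every predictor has
$$\mathbb E(|\hat T-T|-t)_+\ge\mathbb E\big[(|\hat T-T|-t)\mathbf 1\{I=1\}\big]\ge G(m)-tw(m).\qquad∎$$

### S3.3 A deterministic multiscale bound

The arrays that solve (S4) for different $t$ may use the same probability mass, so they cannot simply be combined. The next lemma shows, on the dual side, that making them share it costs only a constant factor.

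**Lemma S3.2.** Let $t_i=2^it_0$ with $t_0>0$. Suppose that numbers $g_\ell\in\mathbb R$, $c_\ell\ge0$ and $0\le r^1_\ell\le\dots\le r^N_\ell$ satisfy
$$|g_k-g_\ell|\le r^i_k+r^i_\ell+(c_k+c_\ell)/t_i\qquad(i\in[N],\ k,\ell\in[p]).$$
Then there are $h_1,\dots,h_N\in\mathbb R$ such that, for every $\ell$,
$$\sum_{i=1}^Nt_i\big(|g_\ell-h_i|-6r^i_\ell\big)_+\le36c_\ell .$$

*Proof.* Put $\gamma_\ell(i)=t_ir^i_\ell+c_\ell$, which is nondecreasing in $i$. The hypothesis reads
$$t_i|g_k-g_\ell|\le\gamma_k(i)+\gamma_\ell(i).$$
Choose labels $k_N,\dots,k_1$ in this order. Let $k_N$ minimize $\gamma_\ell(N)$. For $i<N$, keep $k_i=k_{i+1}$ if $\gamma_{k_{i+1}}(i)\le2\min_\ell\gamma_\ell(i)$. Otherwise switch to a minimizer of $\gamma_\ell(i)$. Set $h_i=g_{k_i}$ and $\Gamma_i=\gamma_{k_i}(i)$.

For every $\ell$ and $i$, we then have
$$\Gamma_i\le2\gamma_\ell(i),\qquad t_i|g_\ell-h_i|\le3\gamma_\ell(i). \tag{S5}$$
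Also $\Gamma_i\le\Gamma_{i+1}$. At a switch, $2\Gamma_i<\Gamma_{i+1}$ and $t_i|h_i-h_{i+1}|\le\Gamma_i+\Gamma_{i+1}$. Without a switch, $h_i=h_{i+1}$. In both cases,
$$t_i|h_i-h_{i+1}|\le3(\Gamma_{i+1}-\Gamma_i). \tag{S6}$$

Fix $\ell$. If $t_ir^i_\ell\ge c_\ell$, then (S5) shows that the $i$th term of the sum vanishes. The remaining indices, if there are any, form an initial segment $[n]$, and $\gamma_\ell(n)\le2c_\ell$. Telescope from $h_i$ to $h_n$, and use $\sum_{j\le i}t_j\le2t_i$ together with (S5) and (S6):
$$\begin{aligned}\sum_{i\le n}t_i|g_\ell-h_i|&\le2t_n|g_\ell-h_n|+2\sum_{i<n}t_i|h_i-h_{i+1}|\\&\le6\gamma_\ell(n)+6\Gamma_n\le18\gamma_\ell(n)\le36c_\ell.\qquad∎\end{aligned}$$

### S3.4 Squared loss

*Proof of Theorem 3.4.* Write $\mathcal R_*=\sup_P\inf_{\hat T}\mathbb E(\hat T-T)^2$, so that $\mathcal R_*\le\mathcal R$.

**Lower bound.** Put $t_0=\mathcal H(0)$, which is finite and may be assumed positive. Theorem 3.3 and Jensen's inequality give $\mathcal R_*\ge t_0^2$. Fix $N$ and take $v_i=t_i=2^it_0$. Let $\Theta$ be the common value in Lemma S3.1.

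Take any feasible family of balanced arrays, and replace by zero each array with $G(m^i)\le t_iw(m^i)$. This does not decrease the objective. By (S4), the remaining arrays satisfy
$$t_iw(m^i)\le G(m^i)\le t_0 .$$
Thus $\sum_iw(m^i)\le\sum_i2^{-i}\le1$, and Lemma S2.1 applies. On $\{I=i\}$, use $u^2\ge4t_i(|u|-t_i)$. By (S2), every predictor has
$$\mathbb E(\hat T-T)^2\ge4\sum_it_i\{G(m^i)-t_iw(m^i)\}.$$
Hence $\mathcal R_*\ge4\Theta$.

By symmetry, $\Theta=\inf_rD(0,r)$. Given $r$, put $\bar r^i=r^1+\dots+r^i$. These radii are nondecreasing in $i$, and $\sum_\ell\bar r^i_\ell\le2t_i$. Condition (S3) remains true with $\bar r$ in place of $r$. At each $x$, apply Lemma S3.2 to a minimizing $c$. Multiplying by $f_\ell(x)$, summing over $\ell$ and integrating gives
$$36\,D(0,r)\ge\sum_{i\le N}t_iH(0,6\bar r^i)\ge\sum_{i\le N}t_i\mathcal H(12t_i).$$
Since $r$ and $N$ were arbitrary, $\sum_{i\ge1}t_i\mathcal H(12t_i)\le9\mathcal R_*$. As $\mathcal H$ is nonincreasing,
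$$\int_0^\infty\mathcal H(t)\,dt\le24t_0^2+12\sum_{i\ge1}t_i\mathcal H(12t_i)\le132\,\mathcal R_* .$$

**Upper bound.** Fix $\delta>0$. For each integer $i\ge0$, Theorem 3.3 supplies a predictor $\hat T_i$ with
$$\sup_P\mathbb E(|\hat T_i-T|-i\delta)_+\le\mathcal H(i\delta)+2^{-i}.$$
For each permutation $\pi$, define
$$C_\pi(X)=\delta\sum_{i\ge0}(|T_\pi-\hat T_i|-i\delta)_+\in[0,\infty].$$
For two permutations $\pi,\pi'$, let $u=|T_\pi-T_{\pi'}|/2$. By the triangle inequality,
$$u^2=2\int_0^\infty(u-t)_+\,dt\le2\delta\sum_{i\ge0}(u-i\delta)_+\le C_\pi+C_{\pi'} .$$
The intervals with centers $T_\pi$ and radii $2\sqrt{C_\pi}$ therefore meet pairwise, and so have a common point. Let $\hat T$ be the common point nearest zero. For every $P$,
$$\mathbb E(\hat T-T)^2\le4\,\mathbb EC_z\le4\int_0^\infty\mathcal H(t)\,dt+4\delta\{\mathcal H(0)+2\}.$$
Let $\delta\downarrow0$. ∎

## S4 Proof of the Gaussian limits

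*Proof of Theorem 4.1.* (a) The ratio $f_k/f_0$ is an increasing function of $\|\Pi_kx\|^2$, so $\omega=\int\min(f_k,\lambda_0)\le1$. Under $f_0$, the variables $Z_k=\min(1,f_k/\lambda_0)$ are independent with mean $\omega/(p-s)$, and
$$\Omega=(p-s)\,\mathbb E_{f_0}\min\Big(1,\sum_{k=1}^sZ_k\Big).$$
The minimum lies between $1-\prod_k(1-Z_k)$ and $\sum_kZ_k$. Since $s\omega/(p-s)\le1$ and $1-e^{-u}\ge u/2$ on $[0,1]$,
$$s\omega/2\le\Omega\le s\omega. \tag{S7}$$
Theorem 3.2(b) and $\Omega_{\rm cl}\ge\Omega$ give the lower bound on $\eta^*$.

For the upper bound, apply (S1) to each head. The statistic $\|\Pi_kx\|^2$ has law $(1+a)\chi^2_q$ on the target row and law $\chi_q^2$ on each of the $p-1\le2(p-s)$ other rows. Summing over the heads gives $2s\omega$.

We next compute $\mathcal H$. The convex function $H$ is even in $b$, so we may take $b=0$. The function $H(0,\cdot)$ is invariant under permutations of the inactive labels. Permuting the coordinate blocks shows that it is also invariant under permutations of the signal labels. We may thus use one radius $r'$ for signal labels and one radius $r''$ for inactive labels, subject to $sr'+(p-s)r''\le t$.

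With $g(x)=\sqrt d\,e_d^\top x$, the integrand of $H$ is
$$\min_h\big\{\lambda_+(|g-h|-r')_++\lambda_0(|h|-r'')_+\big\}=\min(\lambda_0,\lambda_+)\,(|g|-r'-r'')_+ .$$
Because $p-s\ge s$, the largest possible value of $r'+r''$ is $t/s$. Therefore
$$\int_0^\infty\mathcal H(t)\,dt=\frac s2\int g^2\min(\lambda_0,\lambda_+)=\frac{sd\,\Omega}2 .$$
The last equality holds because the last coordinate is an independent standard normal in every class. Theorem 3.4 and (S7) now give the bounds on $\mathcal R$.

(b) Put $u=\sqrt{\log(s/\eta)}$ and $v=\sqrt{\log(sp/\eta)}$. Both tend to infinity and are $o(\sqrt q)$, so $a\to0$. The moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives, for $\zeta\to\infty$ with $\zeta=o(\sqrt q)$,
$$\log\mathbb P\{\pm(\chi^2_q-q)\ge2\zeta\sqrt q\}=-(1+o(1))\zeta^2 .$$
Take $\theta=q+2cv\sqrt q$. Then $\theta/(1+a)=q-2cu\sqrt q/(1+a)$. At this threshold, the two terms in the definition of $\omega$ are
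$$(\eta/s)^{c^2+o(1)}\qquad\text{and}\qquad(p-s)\{\eta/(sp)\}^{c^2+o(1)} .$$
If $c>1$, both are $o(\eta/s)$, so $s\omega=o(\eta)$.

If $c<1$, both are of larger order than $\eta/s$. The first term increases with the threshold and the second decreases, so $\omega$ is at least the smaller of these two values. Hence $s\omega/\eta\to\infty$. Both conclusions now follow from (a). ∎
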